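# Tight Regret Bounds for Bilateral Trade with Conditionally Regular Valuations: The Price of Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A broker repeatedly posts prices to a seller and a buyer and sees only whether they trade. For independent valuations, Brüstle, Di Gregorio, Fusco and Leonardi proved that the minimax regret for profit is $\tilde\Theta(\sqrt T)$ under monotone hazard rates (MHR) and $\tilde\Theta(T^{3/5})$ under regularity. We determine how much dependence these rates tolerate. Our valuation pairs are i.i.d. with a positive density, and each valuation is regular, or MHR, conditional on the other agent accepting any given price.

Let $L$ be the joint density divided by the product of its marginals. If $\|L\|_r$ is bounded by a sufficiently large constant, the minimax regret in both classes is
$$\tilde\Theta\big(T^{(3r-1)/(5r-2)}\big),\qquad 1\le r\le\infty .$$
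Every exponent between $3/5$ and $2/3$ therefore occurs. For affiliated valuations the rate in both classes is $\tilde\Theta(T^{3/5})$, with no bound on $L$. One algorithm, given only $T$, attains all these rates. In the MHR class with a known bound $|L-1|\le\kappa\le1$, the rate is $\tilde\Theta(\sqrt T+\kappa^{1/5}T^{3/5})$. Finally, no algorithm attains both of the original rates for independent valuations.

## 1 Introduction

In repeated bilateral trade, a broker offers one price to a seller and another to a buyer, and keeps the difference if both accept. The minimax regret against the best fixed pair of prices is $\tilde\Theta(T^{2/3})$ [1, 4]. Brüstle et al. [1] showed that classical distributional assumptions lower this rate, to $\tilde\Theta(T^{3/5})$ for regular valuations and to $\tilde\Theta(\sqrt T)$ for MHR valuations.

Both improvements assume that the two valuations are independent. This is a strong assumption for two agents who value the same good, and the general rate does not need it. We ask how far the improvements extend without it.

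We keep the shape assumption in the form that a broker encounters it. Once one price is fixed, the other agent generates a demand curve, and we require every such curve to be regular or MHR. We call these distributions *conditionally regular* and *conditionally MHR*. For independent valuations they are the usual regular and MHR distributions.

### 1.1 Our Results

Throughout, valuation pairs are i.i.d. with a positive density, and $L$ is the ratio of this density to the product of its marginals. For $r\in[1,\infty]$ and $\sigma\ge1$, put
$$\Psi_{r,\sigma}(T)=\min\Big\{\sigma^{\frac r{5r-2}}\,T^{\frac{3r-1}{5r-2}},\;T^{2/3}\Big\},$$
where the first term is $\sigma^{1/5}T^{3/5}$ at $r=\infty$. Our algorithms see one bit per round. Our lower bounds allow the learner to see both agents' decisions.

- **A continuum of rates.** One algorithm has regret $\tilde O(\Psi_{r,\sigma}(T))$ on every conditionally regular distribution with $\|L\|_r\le\sigma$, without knowing $r$ or $\sigma$ (Theorem 5.1). For $\sigma$ at least an absolute constant $\sigma_0$, this is optimal even for conditionally MHR distributions with known marginals (Theorem 7.1).
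- **Affiliation.** The same algorithm has regret $\tilde O(T^{3/5})$ on all affiliated, conditionally regular distributions, however strong the dependence.
- **Weak dependence.** For conditionally MHR distributions with a known bound $|L-1|\le\kappa\le1$, the rate is $\tilde\Theta(\sqrt T+\kappa^{1/5}T^{3/5})$ (Theorems 6.1 and 7.2). The hard instances are affiliated. Thus the $\sqrt T$ rate survives exactly when $\kappa=\tilde O(T^{-1/2})$.
- **The two fast rates of [1] are incompatible.** Regret $\tilde O(\sqrt T)$ on independent MHR distributions forces regret $\tilde\Omega(T^{2/3})$ on some independent regular distribution (Theorem 7.3).

| Dependence | Conditionally MHR | Conditionally regular |
|---|---|---|
| Independent [1] | $\sqrt T$ | $T^{3/5}$ |
| $\lvert L-1\rvert\le\kappa\le1$ | $\sqrt T+\kappa^{1/5}T^{3/5}$ | $T^{3/5}$ |
| Affiliated | $T^{3/5}$ | $T^{3/5}$ |
| $\lVert L\rVert_r\le\sigma$, for $\sigma\ge\sigma_0$ | $\Psi_{r,\sigma}(T)$ | $\Psi_{r,\sigma}(T)$ |
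| Arbitrary | $T^{2/3}$ | $T^{2/3}$ |

*Table 1: Minimax regret up to polylogarithmic factors. For example, $r=2$ bounds the $\chi^2$-divergence from independence and gives the exponent $5/8$.*

### 1.2 Challenges

**No joint convexity.** The fast algorithms of [1] factor the trade probability to obtain jointly convex objectives. Under dependence, convexity holds only along rows and columns of the price square. The profit can then have many separate local maxima.

**Little room for perturbations.** A lower bound needs many equally good prices, each of which can be improved locally. The improvement must preserve nonnegativity of the density and monotonicity of every conditional hazard rate. The construction for regular distributions in [1] fits a bump of height only $w^2$ into width $w$. Reaching the exponent $2/3$ requires height of order $w$.

### 1.3 Related Work

**Profit in bilateral trade.** Castiglioni, Lunghi and Marchesi obtained regret $\tilde O(T^{3/4})$ [2], $\tilde O(T^{7/10})$ [3] and $\tilde O(T^{2/3})$ [4] for correlated valuations. The last rate is also proved in [1], even against an oblivious adversary. To our knowledge, it was the best upper bound for the dependent classes in Table 1 with fixed parameters. The best lower bounds were those for independent valuations.

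We take from [1] the rectangle identity (1) and the use of polynomial bumps on a plateau, an approach that goes back to [6]. Perturbations that cancel outside a cell also appear in the finite-support lower bound of [5].

**Pricing and distributional structure.** For one regular buyer the rate is $\tilde\Theta(\sqrt T)$ [7, 8]. Affiliation is the standard model of positive dependence in auctions [11]. Conditional regularity assumptions appear in [12], where one conditions on the other agents' signals. We condition on acceptance.

**Bandit techniques.** Our flatness test adapts the center-point device of [9]. The change-of-measure argument is standard [15], and Theorem 7.3 follows the pattern of adaptivity lower bounds such as [14].

## 2 The Learning Model

In each of $T\ge2$ rounds, a fresh pair $(s,b)\in[0,1]^2$ is drawn from an unknown distribution $\mathcal D$. The learner posts $(p,q)\in[0,1]^2$. If $s\le p$ and $q\le b$, trade occurs and the learner earns $q-p$. It observes only whether trade occurred.

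We use the symmetric coordinates $(x,y)=(1-p,q)$ and $(X,Y)=(1-s,b)$. Assume that $(X,Y)$ has a density $f$ that is positive on $(0,1)^2$, with marginals $f_1,f_2$. The spread, trade probability and expected profit are
$$m(x,y)=x+y-1,\qquad P(x,y)=\Pr(X\ge x,\,Y\ge y),\qquad \mu=mP .$$
Let $(x^\star,y^\star)$ maximize $\mu$, with value $\mu^\star>0$. The *gap* of an action is $\mu^\star-\mu$. The regret $R_T(\mathcal D)$ is the expected sum of the gaps of the posted actions. All implied constants are absolute, and tildes hide powers of $\log T$.

**Definition 2.1.** $\mathcal D$ is *conditionally regular* if $1/P$ is convex in each coordinate separately on $[0,1)^2$. It is *conditionally MHR* if the same holds for $-\log P$.

The second property implies the first. Convexity of the reciprocal survival function is the usual reformulation of monotone virtual values [10].

**Definition 2.2.** Let $L=f/(f_1f_2)$, with norms taken under the product of the marginals. In particular, $\|L\|_1=1$ always. $\mathcal D$ is *affiliated* if the density of $(s,b)$ is log-supermodular. Equivalently, $f(x,y)f(x',y')\le f(x',y)f(x,y')$ whenever $x\le x'$ and $y\le y'$.

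**Rectangles.** Given $x_0\le x_1$ and $y_0\le y_1$, write $P_{ij},\mu_{ij},m_{ij}$ for the values at $(x_i,y_j)$. The lines $X=x_1$ and $Y=y_1$ divide the quadrant $\{X\ge x_0,Y\ge y_0\}$ into four parts. Let $\pi_{ij}$ be their probabilities, where $i=1$ means $X\ge x_1$ and $j=1$ means $Y\ge y_1$. Expanding gives
$$\Box\mu:=\mu_{00}-\mu_{10}-\mu_{01}+\mu_{11}=m_{00}\pi_{00}-(x_1-x_0)\pi_{10}-(y_1-y_0)\pi_{01},\tag{1}$$
$$P_{00}P_{11}-P_{10}P_{01}=\pi_{00}\pi_{11}-\pi_{10}\pi_{01}.\tag{2}$$

**Lemma 2.3.** If $\mathcal D$ is conditionally regular, then $\mu$ is quasi-concave on every row and column of $[0,1]^2$.

*Proof.* For $t>0$, the set $\{\mu\ge t\}=\{t/P-m\le0\}$ meets each such line in an interval. For $t\le0$ the same holds, because $\mu$ is nondecreasing along the line while $m\le0$ and nonnegative afterwards. ∎

## 3 Technical Overview

**Upper bounds.** The learner keeps a number $\lambda$ that exceeds $\mu^\star$ by about $\varepsilon$. Estimating $\lambda-\mu$ at an action within a constant *factor* costs regret $\tilde O(1/\varepsilon)$, because worse actions need fewer samples. It remains to count the estimates needed to minimize $\lambda-\mu$ approximately.

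We bisect vertical strips until the profit is flat across each one. Suppose the square has an $n\times n$ partition on whose cells $\Box\mu$ is much smaller than $\varepsilon$. A level set of $\mu$ changes membership at most twice on each row or column, and we deduce that only $\tilde O(n)$ of the $n^2$ cells cause bisections. The regret is then $\tilde O(n/\varepsilon+T\varepsilon)$. The learner never needs to find the partition.

**Lower bounds.** We put extra density $H$ in a band of width $w$ around $x=y$. This band also adds $H$ to the slope of both conditional hazard rates, which makes room for about $1/w$ bumps of height $Hw^2$. Its contribution to $\|L\|_r$ is about $Hw^{1/r}$. Setting this to $\sigma$ and making the bumps barely undetectable gives $\Psi_{r,\sigma}$.

## 4 Searching with Relative Precision

Both algorithms use the tools of this section. Assume that $\mathcal D$ is conditionally regular, and fix $\delta=10^{-5}$. Every procedure halts when round $T$ ends.

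### 4.1 Phases, Probes and Tiles

A *phase* starts with numbers $\lambda\le2$ and $\varepsilon\in[T^{-1/2},1]$ and an incumbent action, such that
$$\varepsilon\le g:=\lambda-\mu^\star\le2\varepsilon,\qquad\text{the incumbent has gap at most }\varepsilon.\tag{3}$$
Initially $\lambda=2$, $\varepsilon=1$, and the incumbent is any action of spread zero. Write $G=\lambda-\mu\ge g$.

To *probe* an action of spread $m>0$, post it repeatedly. After $k$ rounds, let $\hat G$ be $\lambda$ minus the average profit of these rounds. Return $\hat G$ as soon as $\hat G\ge(3/\delta)\,m\sqrt{2\log T/k}$.

**Lemma 4.1.** With probability at least $1-2/T^2$, the following holds in every phase satisfying (3). Each completed probe has $|\log\hat G-\log G|\le\delta$, and each probe incurs regret $O(1+m^2\log T/\varepsilon)$.

*Proof.* Apply Hoeffding's inequality, with a union bound over at most $T$ probes and $T$ values of $k$. With the stated probability, $|\hat G-G|\le m\sqrt{2\log T/k}$ throughout. At termination this error is at most $\delta\hat G/3$. Termination occurs within $O(1+m^2\log T/G^2)$ rounds, each of gap at most $G\in[\varepsilon,2]$. ∎

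We work on this event, since its complement contributes $O(1)$ to the regret.

Let $\hat g$ be the smallest estimate returned in a phase. Always $\hat g\ge e^{-\delta}g$, and we say that the phase *succeeds* if $\hat g\le e^{1/10}g$. The next phase uses $\lambda'=\lambda-\hat g/2$ and $\varepsilon'=\hat g/3$. Its incumbent is the action that returned $\hat g$.

Success preserves (3). Indeed, $g'=g-\hat g/2\in[\hat g/3,2\hat g/3]$, and the new incumbent has gap at most $(e^{1/10+\delta}-1)g\le\varepsilon'$. Since $g'\le0.51g$, there are $O(\log T)$ phases.

In each phase, let $K$ be the power of two in $[8/(\delta\varepsilon),16/(\delta\varepsilon))$. Consider the closed dyadic squares of side $\ell\ge1/K$ whose lower-left corner has spread at least $2\ell$. The maximal ones are called *tiles*. They have three properties.

- They cover all actions of spread at least $4/K$.
- On a tile of side $\ell$, the spread varies by a factor of at most two. By maximality, it is below $8\ell$.
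- At most four tiles have the same horizontal projection. Hence there are $O(K)$ tiles.

The areas of the tiles sum to at most one, so Lemma 4.1 gives
$$\text{one probe in each tile costs total regret }\tilde O(1/\varepsilon).\tag{4}$$
If $(x^\star,y^\star)$ lies in no tile, then $\mu^\star<4/K\le\delta g$, and any probe in a tile makes the phase succeed. When proving success, we may therefore assume that a tile contains the optimum.

### 4.2 Scanning a Line

**Definition 4.2.** A continuous function $u$ from a compact interval to $[0,1]$ is *tame* if:

1. $u(z')\le\min\{2u(z),\,u(z)+2(z'-z)\}$ whenever $z\le z'$;
2. $v/u$ is convex, with $+\infty$ allowed, for some positive affine $v$ with $\max v\le2\min v$.

Within a tile, every row and column of $\mu$ is tame, with $v=m$. Tame functions are quasi-concave, as in Lemma 2.3.

**Lemma 4.3 (Three points suffice).** Let $u$ be tame and $V=\lambda-u>0$. Suppose the values of $\log V$ at the endpoints of $[a,b]$ are within $d\le1/50$ of its value at the midpoint $z$. Then $|\log V-\log V(z)|\le10d$ on $[a,b]$.

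*Proof.* Put $U=u(z)$ and $\gamma=\max\{|u(a)-U|,|u(b)-U|\}$. Quasi-concavity gives $u\ge U-\gamma$. We claim that $u\le U+8\gamma$.

If $\gamma\ge U/6$, this follows from $u\le2u(a)\le2U+2\gamma$. Otherwise, consider the convex function $F=v\,(U/u-1)$. It vanishes at $z$ and is at most $(\max v)\gamma/(U-\gamma)$ at both endpoints. Extrapolating through $z$ gives $F\ge-(\max v)\gamma/(U-\gamma)$ on $[a,b]$. Hence $U/u\ge(U-3\gamma)/(U-\gamma)$, so $u\le U+4\gamma$.

It follows that $|V/V(z)-1|\le8(e^d-1)$, which implies the lemma for $d\le1/50$. ∎

Estimates at the endpoints and midpoint of an interval are *$d$-flat* if the logarithms of the endpoint estimates are within $4d$ of that of the midpoint estimate.

> **Scan$(J,d)$.** Obtain estimates at the endpoints and midpoint of $J$. Stop if they are $d$-flat or $|J|\le1/K$. Otherwise scan both halves of $J$.

**Lemma 4.4.** Let $u$ be tame on $J\subseteq[0,1]$, with $V=\lambda-u\ge\varepsilon$. Let $\delta\le d\le1/300$, and suppose every estimate of $V$ has logarithmic error at most $d$. Then Scan requests at most $B=O(\log^2T)$ estimates, where $B$ depends only on $T$. The logarithm of the smallest estimate is within $61d$ of $\log\min_JV$.

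*Proof.* By quasi-convexity, $\log V$ has total variation at most $2\log(2/\varepsilon)$. It varies by more than $2d$ on each interval that is halved. So at most $\log(2/\varepsilon)/\delta$ intervals are halved at each of the $O(\log K)$ depths.

Take a final interval containing a minimizer of $V$. If its length is at most $1/K$, its left endpoint has $V\le\min V+2/K\le e^\delta\min V$. Otherwise the true logarithms at its endpoints are within $6d$ of that at its midpoint. By Lemma 4.3, the midpoint then has $V\le e^{60d}\min V$. Adding the estimation error finishes the proof. ∎

## 5 $\tilde O(\Psi_{r,\sigma}(T))$ Regret for Conditionally Regular Distributions

Partition each axis into at most $n$ intervals, and call their products *cells*. The partition is *$\eta$-fine* if $|\Box\mu|\le\eta$ for every rectangle that lies in one cell and has a corner of profit at least $\delta\mu^\star$. Let $n_{\mathcal D}(\eta)$ be the least $n$ for which an $\eta$-fine partition exists.

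**Theorem 5.1.** There is an algorithm, given only $T$, such that for every conditionally regular $\mathcal D$,
$$R_T(\mathcal D)=\tilde O\Big(\inf_{0<\eta\le1}\big\{n_{\mathcal D}(\eta)/\eta+T\eta\big\}\Big).$$
This is $\tilde O(\Psi_{r,\sigma}(T))$ whenever $\|L\|_r\le\sigma$, and $\tilde O(T^{3/5})$ whenever $\mathcal D$ is affiliated.

### 5.1 The Algorithm

In each phase, call Strip$(I,J)$ on every tile $I\times J$.

> **Strip$(I,J)$.**
> 1. Run Scan$(J,\delta)$ with probes on the column $x=\min I$. Stop if $|I|\le1/K$.
> 2. On each row visited by that scan, probe the endpoints and midpoint of $I$.
> 3. Stop if all these triples are $\delta$-flat. Otherwise *split*: call Strip$(I',J)$ for both halves $I'$ of $I$.

As soon as a phase makes more than $T\varepsilon^2$ splits, or $\varepsilon$ falls below $T^{-1/2}$, post the incumbent in all remaining rounds.

**Lemma 5.2.** Every completed phase succeeds.

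*Proof.* In a tile containing the optimum, take an unsplit interval $I\ni x^\star$, and let $x_0=\min I$. If $|I|\le1/K$, then $G(x_0,y^\star)\le e^\delta g$, and Lemma 4.4 gives success.

Otherwise, Lemma 4.3 shows that on every visited row $y$,
$$|\log G(x^\star,y)-\log G(x_0,y)|\le66\delta.\tag{5}$$
Take a final interval of the scan that contains $y^\star$. If its length is at most $1/K$, its lower endpoint $y$ has $G(x^\star,y)\le e^\delta g$.

If it is longer, its estimates are flat. By (5), the values of $\log G(x^\star,\cdot)$ at its endpoints are within $138\delta$ of the value at its midpoint $y$. Lemma 4.3 then gives $G(x^\star,y)\le e^{1380\delta}g$.

In either case, the estimate at $(x_0,y)$ is at most $e^{1447\delta}g<e^{1/10}g$. ∎

### 5.2 Counting the Splits

**Lemma 5.3.** A phase makes $O\big(n_{\mathcal D}(\delta\varepsilon/2)\log^3T\big)$ splits.

*Proof.* Fix an $\eta$-fine partition with $\eta=\delta\varepsilon/2$ and $n=n_{\mathcal D}(\eta)$.

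**Step 1: Assign witnesses.** If $I$ is split, there are a row $y$ and points $x,x'\in I$ with $G(x',y)>e^{2\delta}G(x,y)$. Round $G(x,y)$ up to a level $t=\varepsilon e^{k\delta}$, with $k\ge0$ an integer. Then
$$G(x,y)\le t,\qquad G(x',y)>(1+\delta)t,\qquad\eta\le\delta t/2 .$$
Call $(x,y)$ the *witness* and $(x',y)$ its *partner*. The partner lies in a tile, so $G(x',y)\le\lambda$. The witness therefore has profit at least $(1-e^{-2\delta})\lambda\ge\delta\mu^\star$. Consequently $|\Box\mu|\le\eta$ for every rectangle in a cell that has a witness as a corner.

There are $O(\log T)$ lengths and $O(\log T)$ levels, and each interval is processed in $O(\log T)$ tiles. It suffices to show that $O(n)$ distinct intervals of one length are split at one level $t$. At most $2n$ of them contain a cut point of the partition. For each of the others, fix one witness. It shares a cell with its partner.

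**Step 2: A cell serves $O(1)$ intervals.** Fix a witness $(x_0,y_0)$ in the cell. For any witness $(x,y)$ there, with partner $(x',y)$, fineness gives
$$G(x,y_0)\le G(x_0,y_0)+G(x,y)-G(x_0,y)+\eta\le3t,$$
$$G(x',y_0)-G(x,y_0)\ge\delta t-\eta\ge\delta t/2 .$$
Thus $\min\{G(\cdot,y_0),4t\}$ varies by at least $\delta t/2$ on each interval served by the cell. By Lemma 2.3, its total variation is at most $8t$. The intervals have disjoint interiors, so there are at most $16/\delta$ of them.

**Step 3: At most $9n$ cells contain witnesses.** Restrict attention to the grid of mesh $1/(2K)$, which contains every probed action. The *frame* of a cell consists of its first and last grid rows and columns. Let $S=\{G\le(1+\delta/2)t\}$. This set meets every row and column in an interval.

If a cell contains a witness, its frame is not contained in $S$. Otherwise the partner, which lies between two frame points on its row, would belong to $S$.

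If the frame meets both $S$ and its complement, membership changes between two adjacent frame points. All frames lie on at most $4n$ grid lines, and each line has at most two changes. This accounts for at most $8n$ cells.

In the remaining cells, the frame is disjoint from $S$. Suppose two of them have the same horizontal projection, with witnesses $(x_1,y_1)$ and $(x_2,y_2)$, where $y_1<y_2$. Let $y^+$ be the top row of the lower cell and $y^-$ the bottom row of the upper cell. Then $y_1<y^+<y^-<y_2$.

We have $G(x_1,y^+)-G(x_1,y_1)>\delta t/2$, so fineness of the lower cell gives $G(x_2,y^+)>G(x_2,y_1)$. Also $G(x_2,y^-)>G(x_2,y_2)$. Thus $G(x_2,\cdot)$ rises and later falls, contradicting Lemma 2.3. Hence at most $n$ such cells remain. ∎

### 5.3 Constructing Fine Partitions

**Lemma 5.4.** Let $0<\eta\le1$.

1. If $\|L\|_r\le\sigma$, then $n_{\mathcal D}(\eta)=O\big((\sigma/\eta)^{r/(2r-1)}\big)$.
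2. If $\mathcal D$ is affiliated, then $n_{\mathcal D}(\eta)=O\big(\eta^{-1/2}\log(2/\eta)\big)$.

*Proof.* Cut each axis at the multiples of $1/n$ and at the $n$-quantiles of its marginal. For a rectangle in a cell, the last two terms of (1) then total at most $2/n^2$ in absolute value. It remains to bound $|m_{00}|\pi_{00}$.

(1) For $r<\infty$, also cut the $x$-axis into $n$ parts of equal mass under the measure $L^rf_1f_2\,dx\,dy$. Each cell has mass at most $\sigma^r/n$ under this measure, and at most $n^{-2}$ under the product of the marginals. Hölder's inequality gives
$$\pi_{00}\le(\sigma^r/n)^{1/r}(n^{-2})^{1-1/r}=\sigma n^{-(2-1/r)}.$$
For $r=\infty$, this bound holds without the extra cuts. Hence $|\Box\mu|\le3\sigma n^{-(2-1/r)}$, using at most $3n$ intervals per axis.

(2) Let $M_z=\Pr(X+Y-1\ge z)$ for $0<z\le1$. Rounding $X$ down to a multiple of $z/2$ covers this event by at most $3/z$ quadrants whose corners have spread $z/2$. Each quadrant has probability at most $2\mu^\star/z$. Therefore $M_z\le6\mu^\star/z^2$.

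For each $z=2^{-k}\in[1/n,1]$, restrict the law of $(X,Y)$ to this event. Add cuts that divide both marginals of the restriction into $n$ equal masses. There are now $O(n\log(2n))$ intervals per axis.

Take a rectangle in a cell with a corner of profit at least $\delta\mu^\star$. Then $m_{00}>-2/n$. If $m_{00}\le2/n$, then $|m_{00}|\pi_{00}\le2/n^2$.

Otherwise choose a dyadic $z$ with $z\le m_{00}<2z$. All corners have spread below $4z$, so $P_{00}\ge\delta\mu^\star/(4z)$. Integrating the affiliation inequality gives $\pi_{00}\pi_{11}\le\pi_{10}\pi_{01}$. Hence
$$\pi_{00}P_{00}\le(\pi_{00}+\pi_{10})(\pi_{00}+\pi_{01})\le(M_z/n)^2 .$$
Using $M_z\le1$, we conclude that
$$m_{00}\pi_{00}\le\frac{8z^2M_z^2}{\delta\mu^\star n^2}\le\frac{48}{\delta n^2}.$$
So $n=O(\eta^{-1/2})$ suffices. ∎

### 5.4 Proving the Regret Bound

*Proof of Theorem 5.1.* Each call of Strip makes $O(\log^2T)$ probes, apart from its recursive calls. Put
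$$W_\varepsilon=\min\{n_{\mathcal D}(\delta\varepsilon/2)/\varepsilon,\;T\varepsilon\}.$$
By (4), Lemma 5.3 and the limit on splits, a phase costs $\tilde O(\sqrt T+W_\varepsilon)$.

Posting the incumbent until the end costs at most $T\varepsilon$. If $\varepsilon<T^{-1/2}$, this is at most $\sqrt T$. If the limit on splits was exceeded, Lemma 5.3 gives $T\varepsilon=\tilde O(W_\varepsilon)$.

Fix $\eta$. If $\delta\varepsilon/2\ge\eta$, then $W_\varepsilon\le n_{\mathcal D}(\eta)/\eta$. Otherwise $W_\varepsilon\le2T\eta/\delta$. Since also $\sqrt T\le1/\eta+T\eta$, summing over phases proves the general bound.

For $\|L\|_r\le\sigma$, apply Lemma 5.4 with $\eta=\sigma^{r/(5r-2)}T^{-(2r-1)/(5r-2)}$. If this exceeds one, the resulting bound is trivial. The choice $r=\sigma=1$ is always available and gives $\tilde O(T^{2/3})$. For affiliated distributions, take $\eta=T^{-2/5}$. ∎

## 6 $\tilde O(\sqrt T+\kappa^{1/5}T^{3/5})$ Regret under Weak Dependence

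**Theorem 6.1.** Given $T$ and $\kappa\in[0,1]$, there is an algorithm with regret $\tilde O(\sqrt T+\kappa^{1/5}T^{3/5})$ on every conditionally MHR distribution with $|L-1|\le\kappa$.

### 6.1 A Log-Concave Surrogate

For the analysis, define
$$\tilde P(x,y)=\frac{P(x,y^\star)P(x^\star,y)}{P(x^\star,y^\star)},\qquad\tilde\mu=m\tilde P .$$
The function $\tilde\mu$ is jointly log-concave where $m>0$, and it equals $\mu^\star$ at the optimum. Write $m^\star=m(x^\star,y^\star)$ and $\xi=(x-x^\star)/m^\star$.

**Lemma 6.2.** If $\kappa$ is below a small absolute constant, then wherever $m>0$,
$$\tilde P\le2,\qquad\tilde\mu\le\mu^\star,\qquad|\mu-\tilde\mu|=O\big(\kappa\,(\xi^2+\mu^\star-\tilde\mu)\big).$$

*Proof.* Both $P$ and $\tilde P$ vanish if $x=1$ or $y=1$, so assume $x,y<1$. Put $\omega=(y-y^\star)/m^\star$ and
$$A_1=\log\frac{P(x^\star,y^\star)}{P(x,y^\star)},\qquad A_2=\log\frac{P(x^\star,y^\star)}{P(x^\star,y)} .$$
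The optimum is interior, and near $x^\star$ optimality gives $A_1\ge\log(1+\xi)$, with equality at $x^\star$. So $1/m^\star$ is a subgradient of the convex function $A_1$ there. Hence $A_1\ge\xi$ everywhere, and likewise $A_2\ge\omega$.

Now $\tilde\mu=\mu^\star e^{-E}$, where
$$E=(A_1-\xi)+(A_2-\omega)+\big(\xi+\omega-\log(1+\xi+\omega)\big).$$
All three terms are nonnegative, so $\tilde\mu\le\mu^\star$. If $E\le1$, the last term gives $|\xi+\omega|=O(\sqrt E)$. Then $|A_1|$ and $|A_2|$ are both $O(|\xi|+\sqrt E)$. For every value of $E$, we therefore have
$$\min\{1,|A_1|\}\min\{1,|A_2|\}=O(\xi^2+E).\tag{6}$$

Consider the rectangle spanned by $(x,y)$ and $(x^\star,y^\star)$. Under the product of the marginals, the two terms on the right of (2) are equal. Each $\pi_{ij}$ is within a factor $1\pm\kappa$ of its value under that product. Thus
$$\Big|\frac{P_{00}P_{11}}{P_{10}P_{01}}-1\Big|=O(\kappa)\cdot\frac{\pi_{01}}{P_{01}}\cdot\frac{\pi_{10}}{P_{10}} .$$
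The ratio $\pi_{01}/P_{01}$ is the relative drop of $P$ along the top edge. The relative drop along either horizontal edge is within a constant factor of $\Pr(x_0\le X<x_1)/\Pr(X\ge x_0)$. On the edge in row $y^\star$, it equals $1-e^{-|A_1|}$. So $\pi_{01}/P_{01}=O(\min\{1,|A_1|\})$, and the other ratio is bounded symmetrically.

It follows that $Z=\log(P/\tilde P)$ is $O(\kappa)$, which gives $\tilde P\le2$. By (6), $Z$ is also $O(\kappa(\xi^2+E))$. Finally, $|\mu-\tilde\mu|\le2|Z|\mu^\star e^{-E}$ and $\mu^\star Ee^{-E}\le\mu^\star-\tilde\mu$. ∎

### 6.2 Proving the Regret Bound

*Proof of Theorem 6.1.* Let $\kappa_0$ be a small absolute constant. For $\kappa>\kappa_0$, use Theorem 5.1 with $\|L\|_\infty\le2$.

For $\kappa\le\kappa_0$, run phases as follows. Divide every tile $I\times J$ into $n=1+\lfloor\sqrt{\kappa/(\kappa_0\varepsilon)}\rfloor$ equal strips $I'\times J$. For each strip, run Scan$(I',122\delta)$, allowing it at most $B$ estimates. When it requests an estimate at $x$, run Scan$(J,2\delta)$ with probes on column $x$, and return the smallest result. By Lemma 4.4 and (4), the phase costs $\tilde O(n/\varepsilon)$.

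To prove success, consider a strip containing the optimum. There $|\xi|\le1/n$, so $\kappa\xi^2\le\kappa_0\varepsilon$. With $\tilde G=\lambda-\tilde\mu\ge\varepsilon$, Lemma 6.2 gives $|G-\tilde G|=O(\kappa_0)\tilde G$. For small $\kappa_0$, every probe in this strip thus estimates $\tilde G$ with logarithmic error at most $2\delta$.

The rows and columns of $\tilde\mu$ in the strip are tame. So is $u(x)=\max_{y\in J}\tilde\mu(x,y)$: it inherits condition 1 from the rows, and its log-concavity gives condition 2 with $v=1$. By Lemma 4.4, each inner scan estimates $\lambda-u(x)$ with logarithmic error at most $122\delta$. The same lemma shows that the outer scan finishes within its allowance and finds an estimate at most $e^{7442\delta}g<e^{1/10}g$.

Once $\varepsilon<\varepsilon_0:=\max\{T^{-1/2},\kappa^{1/5}T^{-2/5}\}$, post the incumbent until the end. The total regret is $\tilde O(\varepsilon_0^{-1}+\sqrt\kappa\,\varepsilon_0^{-3/2}+T\varepsilon_0)$, which is the claimed bound. ∎

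## 7 Separations Between the Distribution Classes

The following results hold for every algorithm, even if it observes both acceptance decisions.

**Theorem 7.1.** There is an absolute constant $\sigma_0$ such that, for all $r\in[1,\infty]$ and $\sigma\ge\sigma_0$, some conditionally MHR distribution with $\|L\|_r\le\sigma$ forces regret $\Omega(\Psi_{r,\sigma}(T))$. This holds even if the algorithm is given both marginals.

**Theorem 7.2.** For all $\kappa\in[0,1]$, some affiliated, conditionally MHR distribution with $|L-1|\le\kappa$ forces regret $\Omega(\sqrt T+\kappa^{1/5}T^{3/5})$.

**Theorem 7.3.** Let $\sqrt T\le R\le cT$, for a small absolute constant $c$. If the regret is at most $R$ on every independent regular distribution, then it is $\Omega((T/R)^{3/2})$ on some independent MHR distribution.

Call $\mathcal D_0,\dots,\mathcal D_N$ an *$\varepsilon$-family* if there are disjoint action sets $Q_1,\dots,Q_N$ with two properties.

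- The one-round feedback laws under $\mathcal D_0$ and $\mathcal D_j$ agree outside $Q_j$. Inside $Q_j$, their KL divergence is $O(\varepsilon^2)$.
- Under $\mathcal D_j$, every action outside $Q_j$ has gap $\Omega(\varepsilon)$.

Let $T_j$ count the rounds played in $Q_j$, and let $\mathbb E_j$ denote expectation under $\mathcal D_j$.

**Lemma 7.4.** There is a constant $c_1>0$, depending only on the constants above, such that
$$\mathbb E_0T_j\le\min\{T/4,\;c_1/\varepsilon^2\}\quad\Longrightarrow\quad R_T(\mathcal D_j)\ge c_1\varepsilon T .$$
If $N\ge4$ and $\varepsilon^2\le c_1N/T$, the hypothesis holds for some $j$.

*Proof.* By the chain rule, the two transcript laws have KL divergence $O(\varepsilon^2\mathbb E_0T_j)$. For small $c_1$, Pinsker's inequality gives $\mathbb E_jT_j\le\mathbb E_0T_j+T/4\le T/2$. Each round outside $Q_j$ costs $\Omega(\varepsilon)$. The last statement follows from $\sum_jT_j\le T$. ∎

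We use the bump $\rho(t)=t^2(1-t)^2\mathbf 1_{[0,1]}(t)$. Its maximum is $\rho(1/2)=1/16$, its derivative is $2$-Lipschitz, and $|\rho'|\le1/5$. Statements about second derivatives below hold almost everywhere.

### 7.1 A Ridge Along the Diagonal

*Proof of Theorem 7.1.*

**Step 1: Define the family.** Let $N\ge4$, $w=1/(16N)$ and $0<H\le1/(8w)$, and put $\varepsilon=Hw^2$. Divide $U=[7/8,15/16]$ into intervals $I_j=[a_j,a_j+w]$. Let $Q_j$ be the interior of $I_j\times I_j$. Set $h_0=0$ and
$$h_j(x,y)=\varepsilon\,\rho\Big(\frac{x-a_j}w\Big)\rho\Big(\frac{y-a_j}w\Big).$$
Define $\Gamma$ by $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''(t)=2+H\mathbf 1_{\{|t|\le w\}}$. On $U^2$, let
$$\Phi(x,y)=\log\big(4m(x,y)/3\big)+\Gamma(x-y)-h_j(x,y).$$
Let $S$ be the survival function whose hazard rate is $1/4$ below $U$, zero on $U$, and $1/(1-x)$ above $U$. Writing $\bar x$ for the point of $U$ nearest to $x$, define $\mathcal D_j$ by
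$$P_j(x,y)=S(x)S(y)\,e^{-\Phi(\bar x,\bar y)} .$$

**Step 2: Check validity and conditional MHR.** On $U^2$ we have $3/4\le m\le7/8$, $|\Gamma'|\le1/4$ and $|\partial_xh_j|\le Hw/80$. All second derivatives of $h_j$ are at most $H/8$ in absolute value, and they vanish outside the band $\mathcal B=U^2\cap\{|x-y|\le w\}$. Therefore
$$\Phi_x=1/m+\Gamma'-\partial_xh_j\in[1/2,2],$$
$$\Phi_{xx}=-1/m^2+\Gamma''-\partial_{xx}h_j\ge0,$$
$$-\Phi_{xy}=1/m^2+\Gamma''+\partial_{xy}h_j\in[0,\;4+2H\mathbf 1_{\mathcal B}].$$
The conditional hazard rate $A_1=-\partial_x\log P_j$ equals $1/4$ below $U$, then $\Phi_x(x,\bar y)$ on $U$, and then $1/(1-x)\ge16$. So it is nondecreasing in $x$. By symmetry, $A_2=-\partial_y\log P_j$ is nondecreasing in $y$.

The function $P_j$ is Lipschitz, and $\partial_xP_j$ is Lipschitz in $y$. Also $P_j(0,0)=1$, and $P_j$ vanishes when $x=1$ or $y=1$. Hence $P_j$ is the survival function of
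$$f=\partial_{xy}P_j=P_j\,\big(A_1A_2-\Phi_{xy}\mathbf 1_{U^2}\big).$$
This density is bounded below by a positive absolute constant, because $\Phi$ is bounded and $S(x)/(1-x)$ is constant above $U$. Thus $\mathcal D_j$ is a conditionally MHR distribution.

**Step 3: Bound the dependence.** Each $h_j$ vanishes on the boundary of $U^2$, so all the $\mathcal D_j$ have the same marginals. Their densities are $P_j(x,0)A_1(x,0)$ and $P_j(0,y)A_2(0,y)$.

The ratios $A_1(x,y)/A_1(x,0)$ and $A_2(x,y)/A_2(0,y)$ are at most $4$, and the hazard rates on $U$ are at least $1/2$. Since $\Phi$ is bounded, $L=O(1+H\mathbf 1_{\mathcal B})$. The product of the marginals gives $\mathcal B$ mass $O(w)$. For an absolute constant $C_0$, we obtain
$$\|L\|_r\le C_0\,(1+Hw^{1/r}).\tag{7}$$

**Step 4: Verify the family conditions.** Consider an action of positive profit. Raising a coordinate that lies below $U$ increases profit, since $1/m>1/4$. Once both coordinates are at least $7/8$, lowering a coordinate that lies above $U$ increases profit, since $1/m<16$. So the optimum lies in $U^2$, where
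$$\mu_j=\tfrac34e^{-7/16}\,e^{-\Gamma(x-y)+h_j(x,y)} .$$
Under $\mathcal D_0$, the whole diagonal of $U^2$ is optimal. Under $\mathcal D_j$, the center of $Q_j$ gains a factor $e^{\varepsilon/256}$, while profits outside $Q_j$ do not change. This gives the gap condition.

The marginals and $P_j$ determine the feedback law, so it changes only in $Q_j$. There, all four outcome probabilities are bounded below by a constant and change by $O(\varepsilon)$. Bounding KL by $\chi^2$ gives divergence $O(\varepsilon^2)$.

**Step 5: Choose the parameters.** For a small absolute constant $c_0$, take
$$N=4\Big\lceil\min\big\{T^{1/3},\,(\sigma^2T)^{r/(5r-2)}\big\}\Big\rceil,\qquad\varepsilon=c_0\sqrt{N/T},\qquad H=\varepsilon/w^2 .$$
Then $Hw=O(c_0)$ and $Hw^{1/r}=O(c_0\sigma)$. So $Hw\le1/8$, and (7) gives $\|L\|_r\le\sigma$ whenever $\sigma\ge\sigma_0:=2C_0$. Lemma 7.4 yields regret $\Omega(\sqrt{NT})=\Omega(\Psi_{r,\sigma}(T))$. ∎

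### 7.2 A Ridge of Constant Spread

The last two theorems use a variant of Gumbel's bivariate exponential distribution [13]. Let $\theta\ge0$ be below a small absolute constant. Take $w=1/(8N)$, $0<H\le1$, $\varepsilon=Hw^2$ and $0\le\zeta\le\varepsilon/32$.

Divide $[3/4,7/8]$ into intervals $[a_j,a_j+w]$, and let $Q_j=[0,1]\times(a_j,a_j+w)$. Put $h_0=0$ and $h_j(y)=\varepsilon\rho((y-a_j)/w)$. Define
$$\chi(x)=\int_0^x\frac{(8t-7)_+^2}{1-t}\,dt,\qquad\alpha(x)=\Big(2-\frac{3\theta}2\Big)x+\frac\theta2x^2+\chi(x),$$
$$\beta(y)=\alpha(y)+\zeta y-h_j(y),\qquad P_j(x,y)=e^{-\alpha(x)-\beta(y)-\theta xy}.$$
The function $\chi$ is convex, vanishes on $[0,7/8]$, and diverges at $1$. Both $\alpha'$ and $\beta'$ are at least $3/2$. With $A_1=\alpha'+\theta y$ and $A_2=\beta'+\theta x$, differentiation gives
$$f=P_j\,(A_1A_2-\theta)>0,\qquad L=e^{-\theta xy}\,\frac{A_1A_2-\theta}{\alpha'\beta'}=1+O(\theta).\tag{8}$$

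**Claim 7.5.** These distributions form an $\varepsilon$-family.

*Proof.* The profit factors as
$$\mu_j=\Big[m\,e^{-(2-3\theta/2)(m+1)-\theta(m+1)^2/2}\Big]\,e^{-\chi(x)-\chi(y)-\zeta y+h_j(y)} .\tag{9}$$
The bracket has its maximum $M=\Theta(1)$ at $m=1/2$. Outside $Q_j$ the profit is at most $M$. At $y=a_j+w/2$ and $x=3/2-y$, it is at least $Me^{\varepsilon/32}$. This gives the gap condition.

The marginal of $X$ does not depend on $j$. Passing from $\mathcal D_0$ to $\mathcal D_j$ multiplies the probabilities of the two outcomes in which the buyer accepts by $e^{h_j(y)}$. The added mass comes from the corresponding outcomes in which the buyer rejects. In particular, nothing changes outside $Q_j$.

Inside $Q_j$, under $\mathcal D_0$, we have $\Pr(Y<y)\ge1/2$ and $1/2\le L\le3/2$. So each rejecting outcome is at least a third as likely as its accepting counterpart. All four probabilities therefore change by factors $1+O(\varepsilon)$, and the KL divergence is $O(\varepsilon^2)$. ∎

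*Proof of Theorem 7.2.* Independent MHR distributions already force regret $\Omega(\sqrt T)$; see [1, Section 1.1], which derives this from [7]. So assume $\kappa\ge T^{-1/2}$. Set $\zeta=0$, and let $\theta$ be a small constant times $\kappa$, so that (8) gives $|L-1|\le\kappa$. Take
$$N=4\big\lceil(\kappa^2T)^{1/5}\big\rceil,\qquad\varepsilon=c_0\sqrt{N/T}.$$
Then $H=\varepsilon/w^2=O(c_0\kappa)$, which is at most $\theta/2$ for small $c_0$. Hence $\alpha''\ge0$ and $\beta''\ge\theta-2H\ge0$, so every $\mathcal D_j$ is conditionally MHR. Differentiating (8) gives
$$\partial_{xy}\log f=-\theta-\theta\,\frac{\alpha''\beta''+\theta^2+\alpha''A_2^2+\beta''A_1^2}{(A_1A_2-\theta)^2}\le0,$$
so every $\mathcal D_j$ is affiliated. Lemma 7.4 yields regret $\Omega(\sqrt{NT})=\Omega(\kappa^{1/5}T^{3/5})$. ∎

*Proof of Theorem 7.3.* Set $\theta=0$, $H=1$ and $\zeta=\varepsilon/32$, so that $\varepsilon=1/(64N^2)$. All the distributions are now independent. The baseline $\mathcal D_0$ is MHR. Every $\mathcal D_j$ is regular, because $(e^\beta)''=e^\beta(\beta'^2+\beta'')$ and $\beta'^2+\beta''\ge9/4-2$.

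Under $\mathcal D_0$, (9) shows that the action $(7/8,5/8)$ earns $Me^{-5\zeta/8}$. Every action in $\bigcup_jQ_j$ earns at most $Me^{-3\zeta/4}$, so it has gap $\Omega(\varepsilon)$.

Choose $N=\lfloor c_0\sqrt{T/R}\rfloor$, with $c_0$ small enough that $c_1\varepsilon T>R$. The assumption $R\le cT$ ensures $N\ge1$. The regret on each $\mathcal D_j$ is at most $R$, so Lemma 7.4 forces
$$\mathbb E_0T_j>\min\{T/4,\;c_1/\varepsilon^2\}=\Omega(\varepsilon^{-2})\qquad\text{for every }j,$$
where the last step uses $R\ge\sqrt T$. Consequently
$$R_T(\mathcal D_0)=\Omega(N/\varepsilon)=\Omega(N^3)=\Omega\big((T/R)^{3/2}\big).\qquad∎$$

## References

1. J. Brüstle, S. Di Gregorio, F. Fusco, S. Leonardi. Regret bounds for profit maximization in bilateral trade: Learning the best posted-price mechanism. arXiv:2611.08173, 2026.
2. M. Castiglioni, A. Lunghi, A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026.
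3. M. Castiglioni, A. Lunghi, A. Marchesi. Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs. arXiv:2607.20258, 2026.
4. M. Castiglioni, A. Lunghi, A. Marchesi. Optimal regret for profit maximization in bilateral trade. arXiv:2611.09558, 2026.
5. F. Bacchiocchi, M. Castiglioni, A. Lunghi, A. Marchesi. Support-dependent regret rates for profit maximization in multilateral trade. arXiv:2610.08611, 2026.
6. R. Kleinberg, T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. FOCS, 2003.
7. R. Paes Leme, B. Sivan, Y. Teng, P. Worah. Pricing query complexity of revenue maximization. SODA, 2023.
8. S. Singla, Y. Wang. Bandit sequential posted pricing via half-concavity. EC, 2024.
9. A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*, 2013.
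10. C. Ewerhart. Regular type distributions in mechanism design and $\rho$-concavity. *Economic Theory*, 2013.
11. P. Milgrom, R. Weber. A theory of auctions and competitive bidding. *Econometrica*, 1982.
12. T. Roughgarden, I. Talgam-Cohen. Optimal and robust mechanism design with interdependent values. *ACM Transactions on Economics and Computation*, 2016.
13. E. J. Gumbel. Bivariate exponential distributions. *Journal of the American Statistical Association*, 1960.
14. A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. COLT, 2018.
15. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
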